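# Spatially Inhomogeneous Diffusion Inference under Measurement Noise and Motion Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking experiment records time averages of a particle's position, corrupted by localization error. For the $d$-dimensional equation
$$dx_t=b(x_t)\,dt+\Sigma(x_t)\,dw_t,$$
observed in $N$ frames of length $\tau$ at noise level $\sigma\ge0$, we construct a neural estimator of the $s$-Hölder tensor $D=\frac12\Sigma\Sigma^\top$. With $T=N\tau$ and $\theta\asymp\tau+\sigma\sqrt\tau$, its squared error for $d\ge3$ is of order at most
$$(T/\theta)^{-\frac{2s}{2s+d}}+\theta^s+T^{-\frac{2s}{d-2}}.$$
For $d\le2$ the last term decays faster than every power of $T$. The noise law may be unknown and state dependent. The rate is minimax optimal, up to a logarithmic factor in the middle term, when $\sigma\ge\sqrt\tau$, and for every $\sigma\ge0$ when the shutter stays open throughout each frame.

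## 1 Introduction

A molecule in a cell moves through a medium whose properties change from place to place. The usual model is a stochastic differential equation with a position-dependent diffusion tensor, which has to be inferred from a movie. Each frame averages the position over an exposure and adds a localization error.

Ren, Lu, Ying and Rotskoff (2024, Theorem 4) study the case of exact positions. For a sparse neural network fitted to squared increments, they state the error bound
$$N^{-\frac{2s}{2s+d}}\log^3N+\tau+\frac{\log^2N}{T},\tag{1}$$
and they leave motion blur and measurement error open. These effects change the problem at leading order. For constant $D$, no drift, an open shutter and independent standardized errors, the normalized squared increment has mean $\frac23D+\frac{\sigma^2}{\tau}I$. Moreover, the point at which an increment samples $D$ is itself unobserved. We extend their theorem to such data, sharpen it, and prove lower bounds.

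### 1.1 Contribution

- We bound the risk for every noise level and every known shutter. The noise need only be conditionally centered, with finitely many moments. The drift may be one derivative rougher than $D$.
- For exact positions, our bound removes the logarithm from the first term of (1) and replaces $\tau$ by $\tau^s$. It replaces the last term by the optimal one, which is smaller when $d\le2s+2$. When $d>2s+2$, we show that (1) cannot hold uniformly over the class.
- We give a lower bound for each term. In particular, motion blur alone rules out every polynomial rate in $N$ at a fixed frame length.

### 1.2 Related Works

**Diffusion inference from exact positions.** Hoffmann and Ray (2022) obtain the rate $N^{-2s/(2s+d)}$ for a sufficiently smooth scalar diffusivity when $N\tau^2\to0$. Gloter and Yoshida (2026) treat neural estimators with general mixing covariates. Their remainder terms are $\tau^2$ and $T^{-2s/d}$, where ours, for elliptic diffusions, are $\tau^s$ and $T^{-2s/(d-2)}$. Ribordy (2026) considers independent paths and sparse wavelet classes, with bias $\tau^2$. That paper also uses moments of occupation times and finds an error floor for $d\ge3$. For $d=1$ and fixed $\tau$, Gobet, Hoffmann and Reiß (2004) obtain polynomial rates.

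**Noisy and blurred observations.** We use the camera model of Berglund (2010). The effective sample size $T/\theta$ appears in the parametric theory of Gloter and Jacod (2001). Nonparametric upper bounds in dimension one are due to Comte, Genon-Catalot and Rozenholc (2009) for time averages and to Schmisser (2012) for additive noise. Hoffmann, Munk and Schmidt-Hieber (2012) estimate volatility as a function of time. Frishman and Ronceray (2020) correct the leading noise bias, and Ruzayqat, Bortz and Dukić (2026) use instrumental variables for SDEs. We know of no earlier minimax rate for a state-dependent diffusion tensor under noise or blur.

**Techniques.** We borrow pre-averaging (Jacod et al. 2009), Richardson extrapolation, Kac's moment argument, and the use of repeated measurements in polynomial errors-in-variables regression (Hausman et al. 1991). The lower bounds use Gaussian changes of variables (Ramer 1974) and a splitting in the manner of Nummelin (1978).

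**Notations.** The constants $c,C>0$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $s$, $d$ and the constants in the assumptions below. We write $\|X\|_k=(\mathbb E|X|^k)^{1/k}$, $\ell=\lceil s\rceil-1$ and $r=\max\{3,\lceil s\rceil\}$.

**Definition (Hölder ball).** $\mathcal C^s(M)$ consists of the functions on $\mathbb R^d$ with
$$\sum_{|\alpha|\le\lceil s\rceil-1}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=\lceil s\rceil-1}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{s-\lceil s\rceil+1}}\le M.$$

## 2 Problem Setting

Let $x_t\in\mathbb R^d$ solve $dx_t=b(x_t)dt+\Sigma(x_t)dw_t$ on a filtration $(\mathcal F_t)$, with any initial law. We observe
$$y_k=\int_{[0,1]}x_{(k+u)\tau}\,\mu(du)+\sigma\xi_k,\qquad 0\le k<N.\tag{2}$$
The *shutter* $\mu$ is a known probability measure, and $\sigma\ge0$ is a known bound on the noise scale. Exact positions correspond to $\mu=\delta_0$ and $\sigma=0$.

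**Assumption 1 (Coefficients).** The functions $b$ and $D=\frac12\Sigma\Sigma^\top$ are $\mathbb Z^d$-periodic, and $D\succeq c_0I$ with $c_0>0$. For some $s\ge2$, the entries of $D$ lie in $\mathcal C^s(M)$ and those of $b$ lie in $\mathcal C^{s-1}(M)$.

**Assumption 2 (Noise).** Each $\xi_k$ is $\mathcal F_{(k+1)\tau}$-measurable. If $\mathcal G_k$ is generated by $\mathcal F_{k\tau}$ and the whole path $(x_t)_{t\ge0}$, then
$$\mathbb E[\xi_k\mid\mathcal G_k]=0,\qquad \mathbb E[|\xi_k|^p\mid\mathcal G_k]\le M_\xi,\qquad p=r(4r+2)+d+1.$$

*Remark 1.* This allows errors of unknown law whose covariance depends on the position in an arbitrary bounded way.

Define
$$m=\max\{1,\lceil\sigma/\sqrt\tau\rceil\},\qquad\theta=m\tau,\qquad N_*=T/\theta.$$
Averaging over a time $\theta$ reduces the noise to at most the order of the displacement in that time. We assume $\theta\le1\le T$. We write $\Omega=[0,1)^d$, and $\tilde x_t$ for the image of $x_t$ on the torus $\mathbb R^d/\mathbb Z^d$.

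## 3 Spatially Inhomogeneous Diffusion Estimator

### 3.1 Neural Estimator

The estimator turns later frames into several nearly unbiased replicates of an earlier position. Products of distinct replicates then stand in for monomials of that position.

First average $m$ frames at a time:
$$\bar y_l=\frac1m\sum_{k=lm}^{(l+1)m-1}y_k=\int x_{(l+u)\theta}\,\nu(du)+\sqrt\theta\,\bar\xi_l.$$
Here $\nu$ is the law of $(k+u)/m$, for independent $u\sim\mu$ and $k$ uniform on $\{0,\dots,m-1\}$. Since $\sigma\le m\sqrt\tau$, Assumption 2 and Burkholder's inequality give
$$\mathbb E[\bar\xi_l\mid\mathcal G_{lm}]=0,\qquad\mathbb E[|\bar\xi_l|^p\mid\mathcal G_{lm}]\le C.\tag{3}$$

For $1\le j\le r$, take the window $\mathcal W_j=\{(j-1)(r+1),\dots,j(r+1)-1\}$. Choose weights such that, for every univariate polynomial $P$ of degree at most $r$,
$$\sum_{l\in\mathcal W_j}\omega_l\int P(l+u)\,\nu(du)=P(0),\qquad\sum_{l\in\mathcal W_2}\dot\omega_l\int P(l+u)\,\nu(du)=P'(0).\tag{4}$$
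In the monomial basis, the map $P\mapsto\int P(\cdot+u)\nu(du)$ is triangular with unit diagonal and bounded entries. By Lagrange interpolation, the weights therefore exist and are bounded uniformly in $\nu$.

Put $B=1+r(r+1)$, $n=\lfloor T/(B\theta)\rfloor$, $T_i=iB\theta$ and $t_i=T_i+\theta$. For $0\le i<n$, define
$$z_i=\bar y_{iB},\qquad v_{ij}=\sum_{l\in\mathcal W_j}\omega_l\bar y_{iB+1+l},\qquad\dot v_i=\sum_{l\in\mathcal W_2}\dot\omega_l\bar y_{iB+1+l},\qquad U_i=\frac{\dot v_i(v_{i3}-v_{i1})^\top}{2\theta}.$$

For a polynomial $P$ on $\mathbb R^d$ of degree at most $\ell$, let $P[v_1,\dots,v_r]$ be its *polar form*. This is the unique symmetric function, affine in each argument, that equals $P$ on the diagonal. For a monomial, one takes each factor from a different $v_j$ and averages over all such choices. By uniqueness, polar forms commute with affine changes of variables.

Fix a point $a\in\Omega$ and an entry $g$ of $D$, and let $U_i^g$ be the same entry of $U_i$. Let $a_i$ be a point of $a+\mathbb Z^d$ nearest to $z_i$. Set $\phi(z)=(z^\alpha)_{|\alpha|\le\ell}$, with the constant first, and $\phi^\circ(z)=(1-|z|_\infty)_+\phi(z)$. For a bandwidth $h$, define
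$$W_i=\phi^\circ\Big(\frac{z_i-a_i}h\Big),\qquad V_i=\phi\Big[\frac{v_{i1}-a_i}h,\dots,\frac{v_{ir}-a_i}h\Big],\qquad A_h=\frac1{nh^d}\sum_{i<n}W_iV_i^\top.$$
The vector $W_i$ is $\mathcal F_{t_i}$-measurable and serves as an instrument. The smallest bandwidth is
$$h_0=\max\{N_*^{-1/(2s+d)},\sqrt\theta,h_T\},$$
where $h_T$ equals $0$, $e^{-\sqrt T}$ or $T^{-1/(d-2)}$ for $d=1$, $d=2$ or $d\ge3$.

Let $\mathfrak N(L,\boldsymbol p,S,M+1)$ be the class of ReLU networks of depth $L$ and widths $\boldsymbol p$ that have at most $S$ nonzero parameters, all in $[-1,1]$, and are bounded by $M+1$ on $\Omega$. We use the following consequence of Schmidt-Hieber (2020, Theorem 5). For every integer $K\ge K_0(s,d,M)$ there is such a class $\mathfrak N_K$, with
$$L\lesssim\log K,\qquad\|\boldsymbol p\|_\infty\lesssim K,\qquad S\lesssim K\log K,$$
that approximates every member of $\mathcal C^s(M)$ uniformly on $\Omega$ within $CK^{-s/d}$.

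> **Algorithm 1.** Let $\lambda>0$ be the constant of Proposition 5. For each entry $g$ of $D$:
>
> 1. At each $a\in\Omega$, choose the smallest $h\in\{h_0,2h_0,4h_0,\dots\}\cap(0,\frac14]$ for which the least singular value satisfies $s_{\min}(A_h)\ge\lambda$.
> 2. Let $\check g(a)$ be the first component of $A_h^{-1}(nh^d)^{-1}\sum_iW_iU_i^g$, clipped to $[-M,M]$. Set $\check g(a)=0$ if $n=0$ or no bandwidth qualifies.
> 3. With $K=\lceil K_0h_0^{-d}\rceil$, choose $\hat g\in\arg\min_{f\in\mathfrak N_K}\|f-\check g\|_{L^2(\Omega)}$.
>
> Collect the entries into matrices $\check D$ and $\hat D$.

### 3.2 Ergodicity

Mixing coefficients do not record how many small regions a path visits per unit time, so we work with transition densities.

**Proposition 1 (Density bounds).** *The transition density of $\tilde x_t$ is at most $C(1+t^{-d/2})$ for $t>0$ and at least $c$ for $t\ge1$. The unique invariant law $\widetilde\Pi$ has density between $c$ and $C$.*

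Indeed, the generator is $\nabla\cdot D\nabla+(b-\operatorname{div}D)\cdot\nabla$, which is uniformly elliptic with bounded coefficients. By Aronson (1968, Theorem 7), its kernel on $\mathbb R^d$ lies between $ct^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-c|x-y|^2/t}$ for $t\le1$. Summing over $\mathbb Z^d$, and then applying the Chapman–Kolmogorov equation and Doeblin's theorem, gives the proposition.

The exploration of the torus is described by two quantities:

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $\operatorname{cap}(h)$ | $1$ | $1/\log(1/h)$ | $h^{d-2}$ |
| $\mathcal E_c(T)$ | $e^{-cT}$ | $e^{-c\sqrt T}$ | $T^{-2s/(d-2)}$ |

For $h\le\frac14$, splitting the integral at $t=h^2$ gives
$$\int_0^1\min\{1,h^dt^{-d/2}\}\,dt\lesssim\frac{h^d}{\operatorname{cap}(h)}.\tag{5}$$

### 3.3 Convergence Guarantee

We use the loss of Ren et al., $\mathcal L(\hat D)=\int\|\hat D-D\|_F^2\,d\widetilde\Pi$. By Proposition 1 it is comparable to the squared $L^2(\Omega)$ distance.

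**Theorem 2 (Upper bound for diffusion estimation).** *Under Assumptions 1 and 2, for every shutter, every $\sigma\ge0$ and every initial law,*
$$\mathbb E\,\mathcal L(\hat D)\lesssim N_*^{-\frac{2s}{2s+d}}+\theta^s+\mathcal E_c(T).\tag{6}$$
*The same bound holds for $\sup_{a\in\Omega}\mathbb E\|\check D(a)-D(a)\|_F^2$.*

For the converse, put
$$J=\Big\lceil\frac{\log(eN_*)}{\log(e/\theta)}\Big\rceil,\qquad\Lambda=J^3\log(eN_*).$$
Always $\Lambda\le8\log^4(eN_*)$. If $T$ is at most a fixed power of $1/\theta$, then $\Lambda$ is of order $\log(eN_*)$.

**Theorem 3 (Lower bound for diffusion estimation).** *Let $M>1$, $c_0<\frac12$, $b=0$ and $x_0\sim\widetilde\Pi$ on $\Omega$. Let the $\xi_k$ be independent standard Gaussian vectors, independent of the path. Write $\mathfrak R=\inf_{\hat D}\sup_D\mathbb E\,\mathcal L(\hat D)$, over all estimators and all $D$ satisfying Assumption 1.*

*(a) For every $\mu$ and $\sigma$, we have $\mathfrak R\gtrsim\mathcal E_C(T)$. This remains true if the whole path on $[0,T]$ is observed.*

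*Suppose further that $\sigma\ge\sqrt\tau$, or that $\mu$ is uniform on $[0,1]$. Then:*

*(b) $\mathfrak R\gtrsim N_*^{-2s/(2s+d)}$ whenever this quantity is at least $\theta^s$.*

*(c) $\mathfrak R\gtrsim(\theta/\Lambda)^s$.*

*Remark 2.* The terms of (6) have separate causes.

- The first is the regression rate for $N_*\asymp N\min\{1,\sqrt\tau/\sigma\}$ observations. Noise as large as one step of the particle costs only a constant factor.
- The second is a resolution limit. Oscillations of $D$ on a scale much finer than $\sqrt{\theta/\Lambda}$ cannot be located.
- The third comes from the holes in the trajectory, whose radius is of order $T^{-1/(d-2)}$ when $d\ge3$.

*Remark 3.* Let $d>2s+2$ and $N\asymp T^{2+d/s}$. Then (1) is $O(T^{-1}\log^2T)$, which contradicts Theorem 3(a). The hypotheses in that proof satisfy the assumptions of Ren et al. The difficulty lies in their Theorem 6, where a Rademacher fixed point for $N$ samples is applied to subsequences of length $N/l$.

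### 3.4 Proof Sketch

The first step shows that extrapolation removes the effects of noise, blur and discretization together.

**Proposition 4 (Replicates).** *We have $\mathbb E[U_i\mid\mathcal F_{t_i}]=D(x_{t_i})+O(\theta^{s/2})$. For every polynomial $P$ of degree at most $\ell$ with $\mathcal F_{t_i}$-measurable coefficients,*
$$\big|\mathbb E\big[P[v_{i1},\dots,v_{ir}]\mid\mathcal F_{t_i}\big]-P(x_{t_i})\big|\lesssim\theta^{s/2}\max_{1\le|\alpha|\le\ell}|\partial^\alpha P(x_{t_i})|.$$

The second step controls the local linear system. Define
$$\boldsymbol g_h=\Big(\frac{h^{|\alpha|}\partial^\alpha g(a)}{\alpha!}\Big)_{|\alpha|\le\ell},\qquad\Delta_h=\frac1{nh^d}\sum_{i<n}W_i(U_i^g-V_i^\top\boldsymbol g_h).$$

**Proposition 5 (Local system).** *There is a constant $\lambda>0$ such that, for $T\ge4B$ and $h_0\le h\le\frac14$,*
$$\|\Delta_h\|_4\lesssim h^s,\qquad\mathbb P(s_{\min}(A_h)<\lambda)\lesssim e^{-cT\operatorname{cap}(h)}+(\sqrt\theta/h)^{4r+2}.$$

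For the lower bounds, different tensors can give singular path laws. We therefore compare finite-dimensional summaries of short time intervals, called *cells*. The *output* $\mathsf O(f)$ of a path $f$ on a cell $[0,\vartheta]$ consists of $f(\vartheta)$ together with the cell's *readings*. We use two kinds of cell:

- A *noisy cell* has $\vartheta=\theta$ and is used when $\sigma\ge\sqrt\tau$. Its readings are the $m$ frames (2) of $f$, with independent Gaussian noise of standard deviation $\sigma'\in\{\sigma,\sigma/\sqrt2\}$. Note that $m/\sigma'^2\le8/\theta$.
- A *blurred cell* has any length and the single reading $\vartheta^{-1}\int_0^\vartheta f$.

Let $Q^0$ be the law of $\mathsf O(w)$ for a Brownian motion $w$ started at zero.

**Proposition 6 (Perturbing one cell).** *Let $\chi:\mathbb R^d\to\mathbb R^d$ be smooth, with $\chi(0)=0$ and Lipschitz constant at most $\epsilon\le c$. Let $Q$ be the law of $\mathsf O(w+\chi(w))$ when $w$ has density $R$ with respect to Wiener measure. Expectations below refer to Wiener measure.*

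*(i) If $\mathbb E(R-1)^2\le\epsilon^2$, then $\mathrm{KL}(Q\,\|\,Q^0)\lesssim\epsilon^2$.*

*(ii) If $|\chi|\le\epsilon\sqrt\vartheta$ and $R\ge e^{-\delta/2}$ with $0<\delta<1$, then the normalized positive part $Q'$ of $Q-(1-\delta)Q^0$ satisfies*
$$\|Q-(1-\delta)Q^0-\delta Q'\|_{\rm TV}\lesssim e^{-c\delta/\epsilon}.$$

Part (i) feeds Fano's inequality. Part (ii) lets us replace most cells by exactly Brownian ones. The others form short runs, and the Brownian cells on either side of a run hide its position relative to a fine periodic medium.

Appendix A proves these propositions, and Appendix B proves the theorems.

## 4 Examples

**Fixed noise.** Take $d=3$, $s=2$, $\sigma=1$ and $T=N^\gamma$ with $0<\gamma<1$. Up to logarithms, the minimax risk is
$$N^{-\min\{4\gamma,\ 2(1+\gamma)/7,\ 1-\gamma\}}.$$
All three regimes occur, with transitions at $\gamma=1/13$ and $\gamma=5/9$. For a budget of $N$ frames, the best exponent is $4/9$, attained at $T=N^{5/9}$.

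**Blur without noise.** Take $\sigma=0$, a uniform shutter and a fixed $\tau$. By Theorem 3(c), the minimax risk is at least of order $(\log N)^{-4s}$, even for $d=1$. This contrasts with the polynomial rates of Gobet, Hoffmann and Reiß for exact positions.

## 5 Conclusion

We have extended the guarantee of Ren et al. to blurred and noisy frames, and determined how the risk depends on frame length, noise level and duration. A factor $\Lambda^s$ remains between the bounds for the resolution term, and for $d\le2$ the constant in the exponent of $\mathcal E_c(T)$ is not identified. We do not claim that $\theta^s$ is optimal for unblurred data with $\sigma\ll\sqrt\tau$. Reflecting boundaries and adaptation to unknown $s$ are not treated.

## Appendix A. Detailed Proofs of Section 3.4

### A.1 Proof of Proposition 4

**Lemma 7.** *Start the process at $x$, and put $Z_u=(x_{\theta u}-x)/\sqrt\theta$. For $1\le j\le r$ and coordinates $k_1,\dots,k_j$, there is a polynomial $\Theta$ of total degree at most $r$, with $\Theta(0)=0$, such that*
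$$\mathbb E\prod_{l=1}^j(Z_{u_l})_{k_l}=\Theta(u_1,\dots,u_j)+O(\theta^{s/2}),\qquad0\le u_1\le\dots\le u_j\le B.$$
*For $j=2$, the linear part of $\Theta$ is $2D_{k_1k_2}(x)u_1$.*

*Proof.* Every moment of $\sup_{u\le B}|Z_u|$ is bounded. The generator of $Z$ is
$$\mathcal A=\sqrt\theta\,b(x+\sqrt\theta z)\cdot\nabla+D(x+\sqrt\theta z):\nabla^2.$$
Replace $D$ and $b$ by their Taylor polynomials at $x$, of degrees $\ell$ and $\ell-1$. This gives $\bar{\mathcal A}=\sum_{i=0}^\ell\theta^{i/2}\mathcal A_i$, where $\mathcal A_i$ maps homogeneous polynomials of degree $k$ to homogeneous polynomials of degree $k+i-2$.

Let $f$ be a polynomial of bounded degree $k$ with bounded coefficients. Taylor's theorem gives
$$|(\mathcal A-\bar{\mathcal A})f(z)|\lesssim\theta^{s/2}(1+|z|)^{k+s}.$$
A product $\mathcal A_{i_1}\cdots\mathcal A_{i_q}$ annihilates $f$ unless $i_1+\dots+i_q\ge2q-k$. Hence the coefficients of $\bar{\mathcal A}^qf$ are both $O(1)$ and $O(\theta^{q-k/2})$.

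Iterate Dynkin's formula $q_*=\max\{2,\lceil(s+k)/2\rceil\}$ times. For $u'\le u\le B$ and any $\mathcal F_{\theta u'}$-measurable $G$ with $\|G\|_2\lesssim1$, this yields
$$\mathbb E[Gf(Z_u)]=\sum_{q<q_*}\frac{(u-u')^q}{q!}\,\mathbb E[G\,\bar{\mathcal A}^qf(Z_{u'})]+O(\theta^{s/2}).$$
Apply this on $[u_{j-1},u_j],\dots,[u_0,u_1]$ in turn, with $u_0=0$. Up to $O(\theta^{s/2})$, the moment becomes a finite sum of terms
$$\prod_{l=1}^j\frac{(u_l-u_{l-1})^{q_l}}{q_l!}\cdot\big(\bar{\mathcal A}^{q_1}z_{k_1}\bar{\mathcal A}^{q_2}z_{k_2}\cdots\bar{\mathcal A}^{q_j}z_{k_j}\big)(0),$$
where each operator acts on everything to its right.

By the same degree count, the last factor is $O(\theta^{|q|-j/2})$, where $|q|=\sum_lq_l$. Since $r\ge(s+j)/2$, we may discard the terms with $|q|>r$. The term $q=0$ vanishes. For $j=2$, the term $q=(1,0)$ equals $2D_{k_1k_2}(x)u_1$, and the term $q=(0,1)$ vanishes. ∎

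*Proof of Proposition 4.* Condition on $\mathcal F_{t_i}$ and define $Z$ from time $t_i$ onward. By (4), the weights $\omega_l$ sum to one on each window, so
$$\frac{v_{ij}-x_{t_i}}{\sqrt\theta}=\sum_{l\in\mathcal W_j}\omega_l\Big(\int Z_{l+u}\,\nu(du)+\bar\xi_{iB+1+l}\Big).$$
The weights $\dot\omega_l$ sum to zero, so $\dot v_i/\sqrt\theta$ has the same form with $\dot\omega_l$ in place of $\omega_l$.

Expand a product of coordinates of these vectors, taken from distinct windows. Every term containing noise has mean zero. Indeed, if $\bar\xi_l$ is its latest noise factor, then all its other factors are $\mathcal G_{lm}$-measurable, and (3) applies.

In the remaining terms, the times are ordered as the windows are. We may therefore use Lemma 7 and then apply (4) in each variable. A product of centered, rescaled replicates has mean $\Theta(0)+O(\theta^{s/2})=O(\theta^{s/2})$. Expanding $P$ around $x_{t_i}$ proves the second assertion.

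A factor $\dot v_i$ differentiates $\Theta$ in the corresponding variable. This is the first variable when $\dot v_i$ is paired with $v_{i3}$, and the second when it is paired with $v_{i1}$. Thus
$$\theta^{-1}\mathbb E[\dot v_i(v_{i3}-x_{t_i})^\top\mid\mathcal F_{t_i}]=2D(x_{t_i})+O(\theta^{s/2}),$$
$$\theta^{-1}\mathbb E[\dot v_i(v_{i1}-x_{t_i})^\top\mid\mathcal F_{t_i}]=O(\theta^{s/2}).$$
Subtracting proves the first assertion. ∎

### A.2 Proof of Proposition 5

The hypotheses imply $n\asymp N_*$, $T_n\ge T/2$, $h\ge\sqrt\theta$, $nh^{2s+d}\gtrsim1$ and $T\operatorname{cap}(h)\ge1$. Set
$$\kappa(y)=\big(1+\operatorname{dist}(y,a+\mathbb Z^d)/h\big)^{-d-1},\qquad\kappa_i=\kappa(x_{T_i}).$$

**Lemma 8.** *Let $q\le4r+2$ be a positive integer. Suppose that $X_i\ge0$ is $\mathcal F_{T_{i+1}}$-measurable and that $\mathbb E[X_i^k\mid\mathcal F_{T_i}]\lesssim\kappa_i$ for $k=1,\dots,q$. Then $\|\sum_{i<n}X_i\|_q\lesssim nh^d$.*

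*Proof.* We have $\kappa\le1$ and $\int_\Omega\kappa\lesssim h^d$. By Proposition 1 and (5), for every $j$ and every $k\le q$,
$$\mathbb E\Big[\sum_{j\le i<n}X_i^k\Bigm|\mathcal F_{T_j}\Big]\lesssim1+\sum_{i=1}^n\min\{1,h^d(1+T_i^{-d/2})\}\lesssim1+nh^d+\frac{h^d}{\theta\operatorname{cap}(h)}\lesssim nh^d.$$
Expand $(\sum X_i)^q$ into boundedly many sums $\sum_{i_1<\dots<i_l}X_{i_1}^{k_1}\cdots X_{i_l}^{k_l}$ with $l\le q$. Applying the display to $i_l,\dots,i_1$ in turn bounds each expectation by $C(nh^d)^l\lesssim(nh^d)^q$. ∎

Define
$$\rho_i=1+\theta^{-1/2}\Big(\sup_{T_i\le t\le T_{i+1}}|x_t-x_{T_i}|+\max_{iB\le l<(i+1)B}|\bar y_l-x_{T_i}|\Big).$$
By (3) and the boundedness of the coefficients, $\mathbb E[\rho_i^p\mid\mathcal F_{T_i}]\lesssim1$. The points $z_i$, $v_{ij}$ and $x_t$, for $t\in[T_i,T_{i+1}]$, lie within $C\sqrt\theta\rho_i$ of one another. Also $|U_i|\lesssim\rho_i^2$.

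Let $I_i$ be the indicator that $z_i$, or one of these points $x_t$, lies within sup-distance $h$ of $a+\mathbb Z^d$. Then $I_i\lesssim\rho_i^{d+1}\kappa_i$, so
$$\mathbb E[I_i\rho_i^k\mid\mathcal F_{T_i}]\lesssim\kappa_i\qquad\text{for }k\le r(4r+2).\tag{7}$$

**The residual.** Let $P_i$ be the Taylor polynomial of $g$ at $a_i$, of degree $\ell$. It is $\mathcal F_{t_i}$-measurable. By periodicity, $V_i^\top\boldsymbol g_h=P_i[v_{i1},\dots,v_{ir}]$.

Put $e_i=U_i^g-V_i^\top\boldsymbol g_h$. When $W_i\ne0$, the points $x_{t_i}$ and $v_{ij}$ lie within $Ch\rho_i$ of $a_i$. On that event $|e_i|\lesssim\rho_i^r$, and Proposition 4 gives
$$|\mathbb E[e_i\mid\mathcal F_{t_i}]|\lesssim|g(x_{t_i})-P_i(x_{t_i})|+\theta^{s/2}\rho_i^r\lesssim h^s\rho_i^r.$$
Let $\bar e_i=\mathbb E[W_ie_i\mid\mathcal F_{T_i}]$. Since $W_i$ is $\mathcal F_{t_i}$-measurable and $|W_i|\lesssim I_i$, inequality (7) gives
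$$|\bar e_i|\lesssim h^s\kappa_i,\qquad\mathbb E\big[|W_ie_i-\bar e_i|^{2k}\mid\mathcal F_{T_i}\big]\lesssim\kappa_i\quad(k=1,2).$$
Lemma 8 with $X_i=\kappa_i$ gives $\|\sum\bar e_i\|_4\lesssim nh^{d+s}$. Burkholder's inequality and Lemma 8 give
$$\Big\|\sum(W_ie_i-\bar e_i)\Big\|_4^2\lesssim\Big\|\sum|W_ie_i-\bar e_i|^2\Big\|_2\lesssim nh^d.$$
Hence $\|\Delta_h\|_4\lesssim h^s+(nh^d)^{-1/2}\lesssim h^s$.

**Comparison with the hidden path.** Define
$$F_h(y)=\sum_{k\in\mathbb Z^d}(\phi^\circ\phi^\top)\Big(\frac{y-a-k}h\Big),\qquad G_h=\frac1{T_nh^d}\int_0^{T_n}F_h(x_t)\,dt.$$
The function $F_h$ has Lipschitz constant $O(1/h)$. When $W_i\neq0$, we also have $|V_i-\phi((z_i-a_i)/h)|\lesssim(\sqrt\theta/h)\rho_i^r$. Therefore
$$\Big|W_iV_i^\top-\frac1{B\theta}\int_{T_i}^{T_{i+1}}F_h(x_t)\,dt\Big|\lesssim\frac{\sqrt\theta}hI_i\rho_i^r.$$
By (7) and Lemma 8,
$$\|A_h-G_h\|_{4r+2}\lesssim\sqrt\theta/h.\tag{8}$$

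**Occupation of small cubes.** The polynomials $u^\top\phi$ with $|u|=1$ are uniformly Lipschitz on $[-\frac12,\frac12]^d$, and their sup norms there are bounded below. So there is a fixed finite partition of this cube into subcubes $\mathcal Q$ such that each of these polynomials has modulus at least $c$ on some $\mathcal Q$. It follows that
$$\lambda_{\min}(G_h)\gtrsim\min_{\mathcal Q}\frac1{Th^d}\int_0^{T_n}1_{a+h\mathcal Q}(\tilde x_t)\,dt.$$

Fix $\mathcal Q$. For $1\le j\le n'=\lfloor T_n/2\rfloor$, put $Y_j=\int_{2j-1}^{2j}1_{a+h\mathcal Q}(\tilde x_t)\,dt$. Proposition 1, the Markov property and (5) give
$$\mathbb E[Y_j\mid\mathcal F_{2j-2}]\ge m_1:=ch^d,\qquad\mathbb E[Y_j^2\mid\mathcal F_{2j-2}]\le m_2:=\frac{Ch^{2d}}{\operatorname{cap}(h)}.$$
Since $Y_j\ge0$, we get $\mathbb E[e^{-tY_j}\mid\mathcal F_{2j-2}]\le e^{-tm_1+t^2m_2/2}$ for $t\ge0$. Chernoff's bound with $t=m_1/(2m_2)$ yields
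$$\mathbb P\Big(\sum_jY_j\le\frac{n'm_1}2\Big)\le e^{-n'm_1^2/(8m_2)}\le e^{-cT\operatorname{cap}(h)}.$$
A union bound over $\mathcal Q$ gives a constant $\lambda>0$ with $\mathbb P(\lambda_{\min}(G_h)<2\lambda)\lesssim e^{-cT\operatorname{cap}(h)}$. Markov's inequality applied to (8) completes the proof. ∎

### A.3 Proof of Proposition 6

Let $\mathsf C$ be the covariance matrix of $Q^0$. We first check that
$$|\mathsf C^{-1/2}v|\lesssim|v|_\infty/\sqrt\vartheta\qquad\text{for every }v.\tag{9}$$
For a blurred cell, the covariance in each coordinate is $\vartheta\left(\begin{smallmatrix}1&1/2\\1/2&1/3\end{smallmatrix}\right)$, so (9) holds. For a noisy cell, the left side is the least Cameron–Martin norm of a shift of $(w,\xi)$ that moves the output by $v$. Move the endpoint by a linear shift of $w$, and correct the readings by shifting $\xi$. The squared norm of this shift is $O(|v|_\infty^2(1/\vartheta+m/\sigma'^2))$, which proves (9).

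Under Wiener measure, $\zeta=\mathsf C^{-1/2}\mathsf O(w)$ is a standard Gaussian vector. Write $w=w^\perp+\mathsf G\zeta$, where $\mathsf G\zeta=\mathbb E[w\mid\zeta]$ and $w^\perp$ is independent of $\zeta$. Let $\mathsf O_0$ be the linear, noise-free part of $\mathsf O$. The whitened output of $w+\chi(w)$ is $\zeta+\Psi(\zeta)$, where
$$\Psi(\zeta)=\mathsf C^{-1/2}\mathsf O_0\big(\chi(w^\perp+\mathsf G\zeta)\big).$$
By (9), $|\Psi|\lesssim\sup_t|\chi(w_t)|/\sqrt\vartheta$, so $\|\Psi\|_4\lesssim\epsilon$. For an independent copy $\zeta'$ of $\zeta$, (9) and Jensen's inequality give the deterministic bound
$$\|\nabla\Psi\|_F^2=\mathbb E_{\zeta'}|\nabla\Psi\,\zeta'|^2\lesssim\frac{\epsilon^2}\vartheta\,\mathbb E\sup_t|(\mathsf G\zeta')_t|^2\le\frac{\epsilon^2}\vartheta\,\mathbb E\sup_t|w_t|^2\lesssim\epsilon^2.$$
None of these constants depends on $m$.

For $0\le t\le c/\epsilon$ we have $\|t\nabla\Psi\|_F\le\frac12$, so $\zeta\mapsto\zeta+t\Psi(\zeta)$ is a diffeomorphism for fixed $w^\perp$. Put
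$$\mathcal J_t=\det(I+t\nabla\Psi)\exp\big(-t\zeta\cdot\Psi-t^2|\Psi|^2/2\big).$$
By change of variables, $\mathbb E\mathcal J_t=1$, and $\zeta+t\Psi$ is standard Gaussian under the density $\mathcal J_t$. Thus $Q$ and $Q^0$ are the laws of the same random vector $\mathsf C^{1/2}(\zeta+\Psi)$ under the densities $R$ and $\mathcal J_1$, respectively.

With $H=\zeta\cdot\Psi-\operatorname{tr}\nabla\Psi$, the power series of $\log\det$ gives
$$\log\mathcal J_t=-tH-t^2|\Psi|^2/2+O(t^2\epsilon^2).\tag{10}$$

(i) Gaussian integration by parts gives $\mathbb EH=0$ and $\mathbb EH^2\le\mathbb E|\Psi|^2+\mathbb E\|\nabla\Psi\|_F^2\lesssim\epsilon^2$. Hence $|\mathbb E\log\mathcal J_1|\lesssim\epsilon^2$ and $\|\log\mathcal J_1\|_2\lesssim\epsilon$. By data processing,
$$\mathrm{KL}(Q\,\|\,Q^0)\le\mathbb E\Big[R\log\frac R{\mathcal J_1}\Big]\le\|R-1\|_2^2-\mathbb E\log\mathcal J_1+\|R-1\|_2\|\log\mathcal J_1\|_2\lesssim\epsilon^2.$$

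(ii) Now $|\Psi|\lesssim\epsilon$ everywhere. For $t=c/\epsilon\ge1$, (10) gives $\mathcal J_1^t\lesssim\mathcal J_t$. Write $Q-(1-\delta)Q^0=\pi_+-\pi_-$ for the Jordan decomposition. The mass $\eta$ of $\pi_-$ satisfies
$$\eta\le\mathbb E\big((1-\delta)\mathcal J_1-R\big)_+\le\mathbb E\big[\mathcal J_1;\mathcal J_1>e^{\delta/2}\big]\le e^{-(t-1)\delta/2}\,\mathbb E\mathcal J_1^t\lesssim e^{-c\delta/\epsilon}.$$
Since $\pi_+=(\delta+\eta)Q'$, we have $Q-(1-\delta)Q^0-\delta Q'=\eta Q'-\pi_-$. This proves the claim. ∎

## Appendix B. Detailed Proofs of Section 3.3

### B.1 Proof of Theorem 2

If $T<4B$ or $h_0>\frac14$, the right side of (6) is bounded below by a constant. The claim then follows because the estimators are bounded. Assume otherwise.

Let $\mathcal B_h=\{s_{\min}(A_h)<\lambda\}$. If $h$ is selected, then $|\check g(a)-g(a)|\le|\Delta_h|/\lambda$, and either $h=h_0$ or $\mathcal B_{h/2}$ occurs. If no bandwidth is selected, then $\mathcal B_h$ occurs at the largest grid point, which exceeds $\frac18$. Cauchy–Schwarz and Proposition 5 give, with sums over the grid,
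$$\mathbb E|\check g(a)-g(a)|^2\lesssim h_0^{2s}+\sum_hh^{2s}\,\mathbb P(\mathcal B_h)^{1/2}\lesssim h_0^{2s}+\sum_hh^{2s}\Big(\frac{h_0}h\Big)^{2r+1}+\sum_hh^{2s}e^{-cT\operatorname{cap}(h)}.$$
The first sum on the right is $O(h_0^{2s})$, since $2r+1>2s$. The second depends on the dimension:

- For $d\ge3$, we have $T\operatorname{cap}(h)\ge(h/h_0)^{d-2}$, so the sum is $O(h_0^{2s})$.
- For $d=2$, we have $h^se^{-cT/\log(1/h)}\le e^{-2\sqrt{scT}}$ and $\sum_hh^s\lesssim1$.
- For $d=1$, the sum is $O(e^{-cT})$.

As $h_0^{2s}$ is bounded by the right side of (6), the pointwise claim follows.

Finally, choose $f\in\mathfrak N_K$ with $\sup_\Omega|f-g|\lesssim K^{-s/d}\lesssim h_0^s$. By the definition of $\hat g$,
$$\|\hat g-g\|_{L^2}\le2\|\check g-g\|_{L^2}+\|f-g\|_{L^2}.$$
Square, take expectations, sum over the entries, and use Proposition 1. ∎

### B.2 Proof of Theorem 3

We use the lemmas of Assouad, Fano, Le Cam and Varshamov–Gilbert (Tsybakov 2009, Chapter 2). Throughout, $1/h$ is an integer and $\epsilon=\varepsilon_0h^s$, with $\varepsilon_0>0$ a small constant. Fix a nonzero smooth function $0\le\varphi\le1$ supported in $\{|z|<\frac12\}$. Partition $\Omega$ into $h^{-d}$ cubes with centers $a_j$, and let $\varphi_j$ be the periodic extension of $\varphi((\cdot-a_j)/h)$.

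**Part (a).** Let $h\le\frac18$. For $\upsilon\in\{0,1\}^{h^{-d}}$, put
$$\Sigma_\upsilon=(1+f_\upsilon)I,\qquad f_\upsilon=\epsilon\sum_j\upsilon_j\varphi_j.$$
These coefficients satisfy Assumption 1. The process is a Brownian motion run at speed at most $4$. Its invariant density is proportional to $(1+f_\upsilon)^{-2}$, and so is at least $\frac14$.

Suppose that $\upsilon$ and $\upsilon'$ differ only at $j$. From a common starting point, their path laws agree until the ball $\mathcal D$ of radius $h$ around $a_j$ is hit on the torus. Their affinity $\int d\mathbb P_\upsilon\wedge d\mathbb P_{\upsilon'}$ is therefore at least $\frac14\langle1,P^\circ_{4T}1\rangle$, where $P^\circ_t$ is the Brownian semigroup on the torus killed on $\mathcal D$.

Let $0\le f\le1$ be Lipschitz and vanish on $\mathcal D$. Positivity, the spectral theorem and Jensen's inequality give
$$\langle1,P_t^\circ1\rangle\ge\langle f,P_t^\circ f\rangle\ge\|f\|_{L^2}^2\exp\Big(-\frac{t\|\nabla f\|_{L^2}^2}{2\|f\|_{L^2}^2}\Big).$$
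Take $f$ radial and increasing from $0$ to $1$. For $d\ge3$ let it be linear between the radii $h$ and $2h$. For $d=2$ let it be linear in the logarithm of the radius between $h$ and $\frac14$, and for $d=1$ linear on that range. Then $\|f\|_{L^2}^2\ge\frac12$ and $\|\nabla f\|_{L^2}^2\lesssim\operatorname{cap}(h)$.

Changing one coordinate of $\upsilon$ changes $D$ by at least $c\epsilon^2h^d$ in squared norm on its cube. Assouad's lemma gives
$$\mathfrak R\gtrsim h^{2s}e^{-CT\operatorname{cap}(h)}.$$
Choose $1/h$ equal to $8$, $8\lceil e^{\sqrt T}\rceil$ or $8\lceil T^{1/(d-2)}\rceil$ for $d=1$, $d=2$ or $d\ge3$.

**Preparation for parts (b) and (c).** Call $\sigma\ge\sqrt\tau$ the *noisy case*. In the remaining *blurred case*, $\mu$ is uniform and $\theta=\tau$. There we may take $\sigma=0$, since an estimator can add Gaussian noise itself.

Let $\psi$ be a smooth periodic vector field with $\|\partial^\alpha\psi\|_\infty\le C_\alpha\epsilon h^{1-|\alpha|}$ for all $\alpha$. Put
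$$\Phi=\mathrm{id}+\psi,\qquad\Sigma=\nabla\Phi\circ\Phi^{-1},\qquad b=0.$$
The $\mathcal C^{s+1}$ norm of $\psi$ is $O(\varepsilon_0)$. So $\Phi$ is a diffeomorphism, $\Sigma-I$ has $\mathcal C^s$ norm $O(\varepsilon_0)$, and Assumption 1 holds. By Itô's formula, $x_t=\Phi(Z_t)$, where
$$dZ_t=\beta(Z_t)\,dt+dw_t,\qquad\beta=-\tfrac12(\nabla\Phi)^{-1}\Delta\psi=O(\epsilon/h).$$
Consider a cell entered at $x=\Phi(z)$, and let $Q_x$ be the law of the output of the path $x_t-x$. It has the form required in Proposition 6, with $\chi(w)=\psi(z+w)-\psi(z)$ and with $R$ the Girsanov density of $\beta$.

**Part (b).** Take $1/h=k_0\lceil N_*^{1/(2s+d)}\rceil$ for a large integer $k_0$, and
$$\psi_\upsilon=\epsilon h\sum_j\upsilon_j\varphi_j\,\boldsymbol e_1,$$
where $\boldsymbol e_1$ is the first basis vector. The map $\Phi$ preserves each cube. On cube $j$,
$$D_{11}=\tfrac12+\upsilon_j\big[\epsilon\,(\partial_1\varphi)((\cdot-a_j)/h)+O(\epsilon^2)\big].$$
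Varshamov–Gilbert therefore gives at least $2^{h^{-d}/8}$ tensors at pairwise squared distance at least $c\epsilon^2$.

Use $\lceil N_*\rceil$ cells of length $\theta$, noisy with $\sigma'=\sigma$ or blurred according to the case. Reveal $x_0$ and all cell outputs, which together determine the data. The hypothesis of (b) gives $\theta/h^2\le4k_0^2$, so
$$\mathbb E(R-1)^2\le e^{\theta\|\beta\|_\infty^2}-1\le Ck_0^2\epsilon^2$$
once $\varepsilon_0k_0$ is small. Let $\mathbb P_0$ correspond to Brownian motion with a uniform start. Use the chain rule, with Proposition 1 for the initial law and Proposition 6(i) for each cell. This gives
$$\mathrm{KL}(\mathbb P_\upsilon\,\|\,\mathbb P_0)\le C+Ck_0^2\varepsilon_0^2N_*h^{2s}\le C+Ck_0^2\varepsilon_0^2h^{-d}.$$
Choose $k_0$ large and then $\varepsilon_0$ small, so that this is at most $h^{-d}/100$. Fano's inequality gives $\mathfrak R\gtrsim\epsilon^2\asymp N_*^{-2s/(2s+d)}$.

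**Part (c).** Take $1/h=\lceil\sqrt{A\Lambda/\theta}\rceil$ for a large constant $A$, and the two hypotheses
$$\psi_\pm(z)=\pm\frac{\epsilon h}{2\pi}\sin\Big(\frac{2\pi z_1}h\Big)\boldsymbol e_1.$$
The other coordinates are independent of the first and have the same law under both hypotheses, so we may take $d=1$. Then $\Sigma_\pm(x)=1\pm\epsilon\cos(2\pi x/h)+O(\epsilon^2)$, and
$$\|D_+-D_-\|_{L^2}^2\gtrsim\epsilon^2\asymp(\theta/\Lambda)^s.$$
By Le Cam's lemma, it suffices to show that the two laws of the data are within $\frac12$ in total variation.

We have $\Sigma_-(x)=\Sigma_+(x+h/2)$. Write $Q_x$ for the cell kernel of $\Sigma_+$, which is $h$-periodic in $x$. The two hypotheses then use the kernels $Q_{x+u}$ with phase $u=0$ and $u=h/2$. The initial densities are proportional to $\Sigma_\pm^{-2}$, so we may make both uniform at a cost $O(\epsilon)$.

*Step 1: make most cells Brownian.* In the noisy case, use noisy cells with $\sigma'=\sigma/\sqrt2$, and add the other half of the noise variance afterward. In the blurred case, divide each frame into $J$ blurred cells of length $\vartheta=\theta/J$. In both cases $h^2\le\vartheta$, and the number of cells is $n_c\le2JN_*$.

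Here $\beta=F'$ with $F=-\frac12\log\Phi'$. Itô's formula gives
$$\log R=F(z+w_\vartheta)-F(z)-\frac12\int_0^\vartheta(F''+F'^2)(z+w_t)\,dt.$$
Since $s\ge2$, we obtain $|\log R|\le C\epsilon\theta/h^2\le C\varepsilon_0\theta$. Put $\delta=\theta/50$. For small $\varepsilon_0$, Proposition 6(ii) applies, and $\delta/\epsilon\ge A\Lambda/50$. Replacing every $Q_x$ by $(1-\delta)Q^0+\delta Q'_x$ thus costs at most $Cn_ce^{-cA\Lambda}$ in total variation. The kernel $Q'_x$ is also $h$-periodic in $x$.

In the new model, each cell is independently *marked* with probability $\delta$. Marked cells use $Q'_{x+u}$, and unmarked cells use $Q^0$. Call a pattern of marks *good* if the first and last cells are unmarked and no $J$ consecutive cells are marked. Since $(\theta/e)^J\le1/(eN_*)$, a pattern fails to be good with probability at most $2\delta+n_c\delta^J\le\frac18$. The pattern has the same law under both hypotheses, so we fix a good one.

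*Step 2: isolate Gaussian noise in each frame.* The data can be written as
$$y_k=y_k^\circ+\varsigma\xi'_k,$$
where the $\xi_k'$ are independent standard Gaussians, independent of $y^\circ$ and of the positions at the cell boundaries.

In the noisy case, this is the noise set aside above, and $\varsigma^2=\sigma^2/2$. In the blurred case, $y_k$ is the average over the frame's $J$ cells of the entry position plus the reading. The reading of an unmarked cell is half its displacement plus an independent $\mathcal N(0,\vartheta/12)$ variable. Every frame contains an unmarked cell. Extracting this variable from one such cell per frame gives $\varsigma^2=\theta/(12J^3)$.

*Step 3: change the phase of one run.* Change $u$ from $0$ to $h/2$ in one maximal run of marked cells at a time. We compare two consecutive models in this sequence.

Consider the segment formed by the run and its two unmarked neighbors. It has at most $J+1$ cells. The set $\mathcal K$ of frames that it overlaps has size at most $(J+1)m$ in the noisy case and at most $2$ in the blurred case. In both cases,
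$$|\mathcal K|/\varsigma^2\lesssim J^3/\theta.\tag{11}$$

Condition on the position at the start of the segment. Let $\mathsf Y$ consist of the position at its end and, for each $k\in\mathcal K$, the segment's contribution to $y_k^\circ$ plus $\varsigma\xi_k'$. The two models agree before the segment and generate the rest of the data from $\mathsf Y$ by the same rule. It therefore suffices to compare the two laws of $\mathsf Y$.

Let $X$ be the position on entering the run. Write $\mathsf Y=\Gamma+\Xi$, where $\Gamma$ is obtained by setting all outputs of the run to zero and $\Xi$ is a linear function of those outputs. The pair $(X,\Gamma)$ is Gaussian and has the same law in both models. Given this pair, the law of $\Xi$ depends only on $(X+u)\bmod h$.

We claim that
$$v:=\operatorname{Var}(X\mid\Gamma)\gtrsim\theta/J^3.\tag{12}$$
Increase the displacement of the left neighbor by one and decrease that of the right neighbor by one, keeping their Brownian bridges fixed. The final position is unchanged, and each contribution to $y_k^\circ$ increases by a number $c_k\in[0,1]$. Compensate by decreasing $\xi_k'$ by $c_k/\varsigma$.

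This shift of the underlying standard Gaussian variables fixes $\Gamma$ and increases $X$ by one. By (11), its squared norm is at most $2/\vartheta+|\mathcal K|/\varsigma^2\lesssim J^3/\theta$. The linear functional $X-\mathbb E[X\mid\Gamma]$ has squared norm $v$ and increases by one under the shift. Cauchy–Schwarz now gives (12).

The Fourier series of a wrapped Gaussian shows that, given $\Gamma$, the law of $(X+u)\bmod h$ is within
$$\sum_{j\ge1}e^{-2\pi^2j^2v/h^2}\lesssim(eN_*)^{-cA}$$
of the uniform law in total variation, for either value of $u$. Hence the two laws of $\mathsf Y$ differ by at most $C(eN_*)^{-cA}$.

*Step 4: sum the errors.* There are at most $n_c$ runs. The total variation distance between the original laws is therefore at most
$$C\epsilon+Cn_ce^{-cA\Lambda}+\tfrac18+Cn_c(eN_*)^{-cA}.$$
We have $n_c\lesssim N_*\log(eN_*)$ and $\Lambda\ge\log(eN_*)$. So the distance is below $\frac12$ when $\varepsilon_0$ is small and $A$ is large. ∎
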